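# Keep the Proof Short: Regret of Online Fair Division of Numerous Items with Few Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret bound of Verma, Saha, Yokoo and Low (2026) for OFD-UCB, an algorithm that allocates arriving items while learning the agents' utilities. Their proof tracks three orderings of the agents and imports a rearrangement lemma, a monotonicity lemma, a confidence ellipsoid and an elliptical potential bound. We give a proof of about one page that assumes none of these. The theorem as printed omits three conditions that its proof uses, and we show by counterexample that none can simply be dropped. We prove the printed bound, with the same constant, under those conditions. The same computation gives a bound that needs none of them, with a leading constant smaller by a factor of $\sqrt2$ and failure probability $\delta^{d/2}$ in dimension $d$.

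## 1 Introduction

A platform that assigns users to service providers has to weigh total utility against how evenly the providers share it. If each user appears only a few times, utilities must be learned from features. Verma et al. (2026) treat this as a contextual bandit problem and score allocations with a weighted Gini function. In the notation of Sections 2–4, their Theorem 1 states that for every regularization $\lambda>0$ and horizon $T>N$, with probability at least $1-\delta$,

$$
\mathfrak R_T\le 2\alpha_T w_{\max}\sqrt{2T\Gamma_T},\qquad \Gamma_T=d\log\Big(1+\frac{TL^2}{d\lambda}\Big). \tag{1}
$$

Much of the work behind (1) lies in cited results. We therefore ask: ***how short can a proof be if it includes all of that work?*** There are three tasks.

**① Comparing two allocations.** Giving an item to an agent can reorder the agents. The original proof follows this reordering through a chain of fourteen steps. We avoid it by observing that the sorted utilities can only rise, and that their rises add up to the utility given.

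**② Estimating the utilities.** The confidence bound cited in the original proof splits the estimation error into noise and bias and applies a self-normalized inequality to the noise. We use one supermartingale for the whole error.

**③ Summing over rounds.** The usual potential argument assumes that the confidence widths are small, truncates them, or treats large widths separately. We instead discount each round's regret, which gives one inequality for all $\lambda>0$.

Our contributions are the following.

- **A short, complete proof.** The proof of Theorem 1 consists of Lemma 1 and Appendix A. It uses Ville's inequality, the Gaussian integral and elementary linear algebra. The other two theorems of Verma et al. follow in two lines.
- **A corrected statement.** The original argument sets aside the first $N$ rounds. It also tacitly uses $d\ge2$ and a bound on the widths, such as the one given by $\lambda\ge L^2$. Without any one of these conditions, (1) is false (Section 5). With them, it is Theorem 1(a).
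- **A bound for all parameters.** Theorem 1(b) counts every round and allows every $\lambda$ and $d$. For $d\ge2$, it implies (1) exactly as printed once $T$ passes an explicit threshold.

### 1.1 Related Work

**Optimism with welfare functions.** The notion of fair regret follows Sim et al. (2021). Lemma 2 is the usual optimism argument for monotone Lipschitz objectives (Chen et al., 2013), and Verma et al. use it for their Theorem 3. Their appendix also asserts that the Gini function has coordinatewise Lipschitz constant $w_{\max}$, but does not derive that constant. Pardeshi et al. (2026) use the $\ell_\infty$ constant $\sum_k w_k$, which would lose up to a factor of $N$ here. Lemma 1 supplies monotonicity and the sharp constant together. It is elementary and may well be folklore.

**Confidence ellipsoids.** The method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004) was applied to linear bandits by Abbasi-Yadkori et al. (2011). Lemma 3 and the idea of its proof are known. After the substitution $\theta=\theta^\star+Rv$, our supermartingale is a constant multiple of the likelihood-ratio mixture of Kirschner et al. (2025); see also Flynn et al. (2023). We write it directly in terms of the estimation error.

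**Potential arguments.** The determinant computation (3) is standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Bounding $q/(1+q)$ by $\log(1+q)$ is familiar from online regression (Vovk, 2001; Azoury and Warmuth, 2001). Regret bounds with an additive start-up term appear in Russo and Van Roy (2013) and in Zhu et al. (2026), who separate large widths from small ones.

## 2 Problem setting

**Online fair division.** There are $N$ agents. In round $t$ an item arrives, and the learner sees a feature vector $x_{t,n}\in\mathbb R^d$ for each agent $n$. The item's expected utility to that agent is $f(x_{t,n})\ge0$, where $f$ is unknown. The learner picks an agent $n_t$ and observes $y_t=f(x_t)+\varepsilon_t$, where $x_t=x_{t,n_t}$. With $\mathcal F_t=\sigma(x_1,\varepsilon_1,\dots,x_{t-1},\varepsilon_{t-1},x_t)$, the noise satisfies

$$
\mathbb E[e^{\eta\varepsilon_t}\mid\mathcal F_t]\le e^{\eta^2R^2/2}\qquad\text{for all }\eta\in\mathbb R .
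$$

**Allocation quality measure.** Let $e_n$ be the $n$-th standard basis vector, and let $U_t=\sum_{s<t}y_se_{n_s}$ list the utilities collected before round $t$. A goodness function $G$ gives the choice of agent $n$ the score $G(U_t+f(x_{t,n})e_n)$.

**Performance measure.** The regret in round $t$ and the cumulative regret are

$$
r_t=\max_n G\big(U_t+f(x_{t,n})e_n\big)-G\big(U_t+f(x_t)e_{n_t}\big),\qquad \mathfrak R_T=\sum_{t=1}^Tr_t .
$$

## 3 Goodness Function

For $U\in\mathbb R^N$, write $U_{(1)}\le\dots\le U_{(N)}$ for its sorted entries. Given weights $w_k\ge0$ with maximum $w_{\max}$, the weighted Gini function (Weymark, 1981) is $G(U)=\sum_k w_kU_{(k)}$. The weights are usually non-increasing, but we do not need this. We use only the following property.

**Lemma 1.** *With $c=w_{\max}$, the weighted Gini function satisfies*

$$
0\le G(U+se_n)-G(U)\le cs\qquad\text{for all }U,\ n\text{ and }s\ge0. \tag{2}
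$$

*Proof.* Raising an entry cannot lower the $k$-th smallest entry, so the differences $\Delta_k=(U+se_n)_{(k)}-U_{(k)}$ are non-negative. Sorting preserves sums, so $\sum_k\Delta_k=s$. Hence $0\le\sum_kw_k\Delta_k\le w_{\max}s$. ∎

## 4 Contextual Bandits for Online Fair Division

### 4.1 Linear Utility Function

Suppose that $f(x)=x^\top\theta^\star$, with $\|\theta^\star\|_2\le S$ and $\|x_{t,n}\|_2\le L$ for all $t,n$. Fix $\lambda>0$ and $\delta\in(0,1)$. Write $\|x\|_A=\sqrt{x^\top Ax}$ and, with $\Gamma_t$ as in (1), set

$$
M_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=M_t^{-1}\sum_{s<t}x_sy_s,\qquad \alpha_t=R\sqrt{\Gamma_t+d\log(1/\delta)}+\sqrt\lambda\,S .
$$

**UCB-based algorithm.** We analyze OFD-UCB unchanged. It gives the first $N$ items to the agents in turn. In each later round it chooses

$$
n_t\in\arg\max_n G(U_t+u_{t,n}e_n),\qquad u_{t,n}=x_{t,n}^\top\hat\theta_t+\alpha_t\|x_{t,n}\|_{M_t^{-1}} .
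$$

Ties may be broken in any way. We call $u_{t,n}$ the index of agent $n$.

**Theorem 1.** *Let $G$ be a weighted Gini function. With probability at least $1-\delta^{d/2}$, which is at least $1-\delta$ when $d\ge2$, OFD-UCB satisfies the following for all $T>N$ simultaneously.*

*(a) If $\lambda\ge L^2$, or more generally if $\|x_t\|_{M_t^{-1}}\le1$ for $N<t\le T$, then*

$$
\sum_{t=N+1}^Tr_t\le2\alpha_Tw_{\max}\sqrt{2T\Gamma_T}.
$$

*(b) For every $\lambda>0$,*

$$
\mathfrak R_T\le2\alpha_Tw_{\max}\sqrt{T\Gamma_T}+w_{\max}LS\,(N+\Gamma_T/2).
$$

Since $2.8<2\sqrt2$, part (b) gives (1), with every round counted, whenever $LS(N+\Gamma_T/2)\le0.8\,\alpha_T\sqrt{T\Gamma_T}$. For any fixed parameters this holds for all large $T$, because $\Gamma_T$ grows logarithmically.

**Proof outline.** A Gaussian integral of the estimation error is a supermartingale, which shows that the indices are optimistic. Property (2) then gives $r_t\le2\alpha_Tw_{\max}\sqrt{q_t}$, where $q_t=\|x_t\|^2_{M_t^{-1}}$. We divide by $\sqrt{1+q_t}$ and sum, using $\sum_{t\le T}\log(1+q_t)\le\Gamma_T$. Undoing the division costs a factor of $\sqrt2$ in (a) and an additive term in (b). Appendix A has the full proof.

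### 4.2 Non-linear Utility Function

Now let $f$ be arbitrary. Following Verma et al., call an estimator *OFD compatible* if it produces estimates $f_t$ and widths $h_t$ from the past observations such that, with probability at least $1-\delta$,

$$
|f_t(x_{t,n})-f(x_{t,n})|\le h_t(x_{t,n})\qquad\text{for all }t,n.
$$

The associated algorithm uses the index $u_{t,n}=f_t(x_{t,n})+h_t(x_{t,n})$ after $N_0\ge0$ initial rounds. Round-robin initialization corresponds to $N_0=N$, and no initialization to $N_0=0$.

**Theorem 2.** *For a weighted Gini function and an OFD compatible estimator, with probability at least $1-\delta$, for all $T>N_0$,*

$$
\sum_{t=N_0+1}^Tr_t\le2w_{\max}\sqrt T\,\sqrt{\sum_{t=1}^Th_t(x_t)^2}.
$$

### 4.3 Monotone and Lipschitz Goodness Functions

**Theorem 3.** *Let $G$ be non-decreasing and $c_n$-Lipschitz in each coordinate $n$, on a domain containing the vectors at which it is evaluated. Then Theorem 2 holds with $c_{\max}=\max_nc_n$ in place of $w_{\max}$.*

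## 5 Counterexamples

Each example drops one of the three conditions listed in the introduction and keeps the other two. Throughout, $L=S=1$ and all weights equal $1$, so $r_t$ is the best available utility minus the chosen one.

**Counting the first $N$ rounds.** Take $d=2$, $\lambda=R=1$, $\delta=1/2$, $\theta^\star=e_1$ and zero noise. Agent 1 always has feature $e_1$, and all other agents have $e_1/2$. The first $N$ rounds cost $(N-1)/2$. At $T=N+1$ the right side of (1) is $O(\sqrt N\log N)$, so (1) fails with probability one for large $N$.

**Small regularization.** Take $d=N=2$, $T=3$, $\delta=1/5$, $R=\sqrt\lambda$, $\theta^\star=(4/5,1/5)$ and zero noise. Each item independently gives the two agents the features $e_1/2$ and $e_2$ in uniformly random order.

With probability $1/4>\delta$, we have $x_1=x_2=e_1/2$ and $M_3=\operatorname{diag}(\lambda+1/2,\lambda)$. In round 3, the feature $e_1/2$ then has index at most $2/5+\alpha_3$, while $e_2$ has index $\alpha_3/\sqrt\lambda\ge1$. Since $\alpha_3\to0$ as $\lambda\to0$, for small $\lambda$ the algorithm picks $e_2$ and $r_3=1/5$. The right side of (1) is $O(\sqrt\lambda\log(1/\lambda))$, which tends to zero.

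**Dimension one.** Take $d=1$, $\lambda=R=\theta^\star=1$, $\delta=e^{-\sqrt T}$ and independent standard normal noise. Four agents always have features $1,1,1,0$. After initialization, $M_5=4$ and $\hat\theta_5=(3+\sqrt3Z)/4$, with $Z$ standard normal.

Suppose that $Z<-(3+2\alpha_T)/\sqrt3$. Then the first three agents have negative index, while the fourth has index zero. Choosing the fourth changes neither $M_t$ nor $\hat\theta_t$, and $\alpha_t\le\alpha_T$, so this continues through round $T$. The regret after initialization is $T-4$, whereas the right side of (1) is $O(T^{3/4}\sqrt{\log T})$. Since $\alpha_T^2\sim\sqrt T$ and $\log\mathbb P(Z<-z)\sim-z^2/2$, the event has probability $\delta^{2/3+o(1)}$. This exceeds $\delta$ for large $T$.

## 6 Conclusion

The regret bound for OFD-UCB follows from the fact that sorting preserves sums, one supermartingale and one discounted sum. The argument recovers the bound of Verma et al. under the conditions their proof uses, and it bounds the cost of removing those conditions. As in their theorem, regret is measured from the learner's own history. Regret against an oracle that follows its own history is not addressed here.

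## Appendix A: Regret Analysis

We begin with a single round.

**Lemma 2.** *Let $G$ satisfy (2). Suppose that $0\le u_{t,n}-f(x_{t,n})\le2h_t(x_{t,n})$ for all $n$, and that $n_t$ maximizes $G(U_t+u_{t,n}e_n)$. Then $r_t\le2c\,h_t(x_t)$.*

*Proof.* For every $n$, apply (2), the choice of $n_t$, and (2) again:

$$
G\big(U_t+f(x_{t,n})e_n\big)\le G(U_t+u_{t,n}e_n)\le G(U_t+u_{t,n_t}e_{n_t})\le G\big(U_t+f(x_t)e_{n_t}\big)+2c\,h_t(x_t).\qquad∎
$$

In the linear setting, put $q_t=\|x_t\|_{M_t^{-1}}^2$ and $\ell_t=\log(1+q_t)$. The matrix $M_t^{-1}M_{t+1}=I+(M_t^{-1}x_t)x_t^\top$ has determinant $1+q_t$. Telescoping and applying the AM–GM inequality to the eigenvalues gives

$$
\sum_{t=1}^T\ell_t=\log\det(M_{T+1}/\lambda)\le d\log\frac{\operatorname{tr}M_{T+1}}{d\lambda}\le\Gamma_T. \tag{3}
$$

The next lemma uses the inequality of Ville (1939): if $(W_t)_{t\ge1}$ is a non-negative supermartingale with constant $W_1>0$, then $\mathbb P(\sup_tW_t\ge W_1/p)\le p$ for every $p\in(0,1)$.

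**Lemma 3.** *With probability at least $1-\delta^{d/2}$, we have $\|\hat\theta_t-\theta^\star\|_{M_t}\le\alpha_t$ for all $t\ge1$.*

*Proof.* Let $z_t=M_t(\hat\theta_t-\theta^\star)$. Then $z_1=-\lambda\theta^\star$ and $z_{t+1}=z_t+\varepsilon_tx_t$, and the quantity to bound is $\|z_t\|_{M_t^{-1}}$. If $R=0$, the noise vanishes almost surely and $\|z_t\|^2_{M_t^{-1}}\le\|z_1\|_2^2/\lambda\le\lambda S^2$. If $R>0$, completing the square gives

$$
W_t:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}\exp\Big(\frac{v^\top z_t}{R}-\frac{\|v\|_{M_t}^2}{2}\Big)\,dv=\frac{\exp\big(\|z_t\|^2_{M_t^{-1}}/(2R^2)\big)}{\sqrt{\det(M_t/\lambda)}} .
$$

Passing from $t$ to $t+1$ multiplies the integrand by $\exp(a\varepsilon_t/R-a^2/2)$, where $a=v^\top x_t$. This factor has conditional mean at most $1$ given $\mathcal F_t$. By Tonelli's theorem, $(W_t)$ is therefore a supermartingale. It starts at $W_1=\exp(\lambda\|\theta^\star\|_2^2/(2R^2))$.

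By Ville's inequality, with probability at least $1-\delta^{d/2}$ we have $W_t\le W_1\delta^{-d/2}$ for all $t$. Taking logarithms and using (3),

$$
\|z_t\|^2_{M_t^{-1}}\le\lambda S^2+R^2\big(\Gamma_{t-1}+d\log(1/\delta)\big)\le\alpha_t^2.\qquad∎
$$

### A.1 Proof of Theorem 1

Work on the event of Lemma 3. By Cauchy–Schwarz, $|x^\top(\hat\theta_t-\theta^\star)|\le\alpha_t\|x\|_{M_t^{-1}}$ for every $x$. Lemmas 1 and 2 thus apply with $h_t(x)=\alpha_t\|x\|_{M_t^{-1}}$, and they give $r_t\le2\alpha_Tw_{\max}\sqrt{q_t}$ for $N<t\le T$.

We have $q_te^{-\ell_t}=1-e^{-\ell_t}\le\ell_t$. By Cauchy–Schwarz and (3),

$$
\sum_{t=N+1}^Tr_te^{-\ell_t/2}\le2\alpha_Tw_{\max}\sum_{t=1}^T\sqrt{\ell_t}\le2\alpha_Tw_{\max}\sqrt{T\Gamma_T}. \tag{4}
$$

(a) If $\lambda\ge L^2$, then $q_t\le L^2/\lambda\le1$. Whenever $q_t\le1$, we have $e^{-\ell_t/2}\ge1/\sqrt2$, so (4) gives the claim.

(b) Utilities lie in $[0,LS]$. By Lemma 1, every agent's score in round $t$ lies between $G(U_t)$ and $G(U_t)+w_{\max}LS$, so $0\le r_t\le w_{\max}LS$. Using $1-e^{-\ell_t/2}\le\ell_t/2$ and (3), the regret not counted in (4) is

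$$
\sum_{t=1}^Nr_t+\sum_{t=N+1}^Tr_t\big(1-e^{-\ell_t/2}\big)\le w_{\max}LS\,(N+\Gamma_T/2).
$$

Adding this to (4) gives the claim. ∎

### A.2 Proof of Theorems 2 and 3

Property (2) holds with $c=w_{\max}$ in Theorem 2 by Lemma 1, and with $c=c_{\max}$ in Theorem 3 by hypothesis. On the compatibility event, Lemma 2 gives $r_t\le2c\,h_t(x_t)$ for every $t>N_0$. Summing and applying Cauchy–Schwarz proves both theorems. ∎
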